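\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,natbib,algorithm,algorithmic}
\usepackage[margin=3cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathcal F}
\newcommand{\A}{\mathcal A}
\newcommand{\V}{\mathcal V}
\newcommand{\X}{\mathcal X}
\newcommand{\ip}[2]{\langle #1,#2\rangle_n}
\DeclareMathOperator{\lin}{span}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\depth}{depth}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Boosting without early stopping: consistency from non-differentiable losses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gradient boosting is usually stopped early or penalized, because in the long run it fits the noise.
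With a non-differentiable loss, its training error is seen to level off instead, and proximal boosting was designed to remove this plateau.
This paper proves that the plateau lies at the Bayes risk.
Consider the absolute loss, the pinball loss, or any convex Lipschitz loss with a kink at its minimum.
Subgradient boosting with stumps and an Armijo line search, \emph{run forever}, converges to a predictor that does not overfit, although the stumps could interpolate the sample.
With oblique stumps, this limit is consistent whenever the input has a density and the output is integrable and conditionally atomless.
No parameter depends on the sample size.
In the presence of a heavy-tailed categorical input, the result extends to trees of any fixed size and, for binary trees, to the exact line search with shrinkage.
Differentiable losses and proximal boosting, by contrast, lead to interpolation.
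Finally, subgradient boosting never learns frequencies above $\sqrt n$, whereas early-stopped proximal boosting learns all frequencies $o(n)$.
\end{abstract}

\section{Introduction}

Boosting builds a predictor by adding weak learners one at a time, each of them fitted to the errors of the current model \citep{fs97,friedman01}.
Even the simplest weak learners, such as stumps, span a space that contains an interpolant of the data.
A boosting algorithm that succeeds as an optimizer therefore ends up fitting the noise \citep{jiang02}.

For this reason, the general consistency theorems for boosting include a regularization device.
The iterations are stopped at a time that depends on the sample size \citep{zy05,brz06,bt07,telgarsky13}, the weights are constrained or penalized \citep{lv04}, or the span of the weak learners is restricted and grows with the sample \citep{bc21}.
Other works replace the sum of trees by an average \citep{zh22}, or study when interpolation is harmless in particular high-dimensional models \citep{sll26}.

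Non-differentiable losses behave differently.
Descent along subgradients with a line search can fail to reach a minimum \citep{ao20}, and \citet{gb11} give a two-point example in which subgradient boosting fails.
\citet{fbs18} observe the failure on noisy data: with the absolute loss, the training error reaches a plateau.
They introduce proximal boosting to remove it, and report better training and test errors.
These works do not determine where subgradient boosting stops on a random sample, nor whether the proximal method has a provable statistical advantage.

We answer both questions for stumps and a line search with sufficient decrease.
The algorithm stalls after it has learned the signal and before it has fitted the noise, so that its limit is a consistent estimator.
To our knowledge, this is the first universal consistency theorem for a boosting algorithm that has no stopping rule, no penalty, no averaging, and a fixed class of weak learners whose span interpolates the data.

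The reason is that, when the loss has a kink, a pseudo-residual does not shrink with the residual.
The stump that isolates an extreme observation thus keeps a correlation of order $n^{-1/2}$ with the pseudo-residuals forever.
Every selected stump must do at least as well, and this limits the length of the whole path to $O(\sqrt n)$.
Such a length is enough to learn any fixed signal, and too small to fit the noise.
Several ingredients of this argument are known.
The attraction of trees to extreme splits is the end-cut preference of \citet{cart84}.
The link between decrease per unit of length and an $\ell_1$ penalty underlies the stagewise lasso of \citet{zhaoyu07}.
That quantile regression has a noise level free of the unknown distribution was exploited by \citet{bch11}.
Our bound on the optimization error follows \citet{dt96}, \citet{zy05} and \citet{temlyakov14}.

Section~\ref{sec:problem} sets the problem and Section~\ref{sec:algo} describes the algorithms.
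Section~\ref{sec:cv} contains the main results: the absence of overfitting (Theorem~\ref{thm:gen}) and the consistency of the limit (Theorem~\ref{thm:main}).
Section~\ref{sec:prox} shows that proximal boosting loses this protection, but that it resolves much finer signals when it is stopped early.
The lemmas are proved in the appendices.
One of them (Lemma~\ref{lem:exact}) shows that, for binary weak learners, shrinkage alone gives the exact line search an amortized form of sufficient decrease, with no assumption on the curvature of the loss.

\section{Problem and notation}\label{sec:problem}

Let $(X,Y)\in\X\times\R$ have law $P$, with $\E|Y|<\infty$, and let $(X_i,Y_i)_{1\le i\le n}$ be independent copies.
We write $P_n$ for the empirical measure, and $\ip{\cdot}{\cdot}$ and $\|\cdot\|_n$ for the inner product and the norm of $L^2(P_n)$.
Throughout, the loss $\psi\colon\R\to[0,\infty)$ is convex, $1$-Lipschitz, and vanishes exactly at $0$.
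The risk and the empirical risk are
\[
R(f)=\E\,\psi(Y-f(X)),\qquad C(f)=\frac1n\sum_{i=1}^n\psi(Y_i-f(X_i)).
\]
The Bayes risk $R^\star$ is the infimum of $R$ over measurable functions, and the target is the compact interval
\[
Q(x)=\argmin_{z\in\R}\E[\psi(Y-z)\mid X=x].
\]
We denote by $R_M$ and $C_M$ the risks obtained when $\psi$ is replaced by $\min(\psi,M)$.
This truncation is used in the analysis only.
Suprema that may not be measurable are understood in outer probability.

The losses of interest have a kink at their minimum:
\begin{itemize}
\item[\textbf{(K)}] There is $a\in(0,1]$ such that $\psi(u)\ge a|u|$ for all $u\in\R$.
\end{itemize}
Under (K), the left derivative satisfies $|\psi'_-|\ge a$ everywhere.
The main examples are the absolute loss and the pinball loss $\max(\tau u,(\tau-1)u)$, $\tau\in(0,1)$, for which $Q(x)$ is the set of conditional medians or $\tau$-quantiles.

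Boosting tries to minimize $C$ over the span of a class $\F$ of weak learners.
We consider four classes.
\begin{itemize}
\item[(a)] \emph{Stumps}: functions that are constant on an axis-parallel half-space of $\X=\R^d$ and on its complement. The input $X$ is assumed to have a Lebesgue density.
\item[(b)] \emph{Oblique stumps}: the same, with arbitrary half-spaces.
\item[(c)] \emph{Regression trees} with at most $J\ge2$ leaves. Here $X=(U,Z)$, with $U\in\R^d$ and a categorical variable $Z\in\{1,2,\dots\}$ that follows a Zipf law: $j^\beta P(Z=j)$ has a positive finite limit for some $\beta\in(1,2]$. A split thresholds a coordinate of $U$ or separates an arbitrary set of levels of $Z$.
\item[(d)] \emph{Binary trees}: in the setting of (c), the real multiples of the trees with values in $\{-1,1\}$.
\end{itemize}
For stumps we set $J=2$.

As an example, take the absolute loss, $X$ uniform on $[0,1]$, and
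\begin{equation}\label{eq:sine}
Y=\sin(2\pi kX)+\xi,
\end{equation}
where $k\ge1$ is an integer and $\xi$ is standard normal and independent of $X$.
The minimum of $C$ over the span of the stumps is $0$.
We shall see that the training error of subgradient boosting levels off at $\E|\xi|+o_P(1)$, and that the predictor at which it stalls converges to the sinusoid as $n\to\infty$.

\section{Algorithms}\label{sec:algo}

\subsection{Subgradient boosting}

Algorithm~\ref{alg:sub} is gradient boosting \citep{friedman01}, with the left derivative as a subgradient and with no last iteration.
Ties are broken arbitrarily.
In classes (a) to (c), a leaf that contains no observation receives the value $0$.

\begin{algorithm}[ht]
\begin{algorithmic}[1]
\STATE Let $f_0$ be a constant that minimizes $C$.
\FOR{$t=0,1,2,\dots$}
\STATE $s_t\gets\big(\psi'_-(Y_i-f_t(X_i))\big)_{1\le i\le n}$ \COMMENT{pseudo-residuals}
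\STATE $g_t\in\argmin_{g\in\F}\|g-s_t\|_n$ \COMMENT{weak learner}
\STATE Obtain $f_{t+1}$ from $f_t$ and $g_t$ by a line search.
\ENDFOR
\end{algorithmic}
\caption{Subgradient boosting, run forever.}\label{alg:sub}
\end{algorithm}

Each iteration is described by its \emph{correlation}, its \emph{length} and its \emph{decrease}:
\[
c_t=\|g_t\|_n,\qquad l_t=\|f_{t+1}-f_t\|_n,\qquad \Delta_t=C(f_t)-C(f_{t+1}).
\]
Since $\F$ is closed under multiplication by scalars and $g_t$ is a least squares fit to a vector of $[-1,1]^n$,
\begin{equation}\label{eq:ls}
\ip{s_t}{g_t}=c_t^2,\qquad |\ip{s_t}{h}|\le c_t\|h\|_n\quad\text{for all }h\in\F,\qquad |g_t|\le1 .
\end{equation}

\subsection{Line searches}

Let $\varphi_t(\gamma)=C(f_t+\gamma g_t)$.
Fix $\kappa\in(0,1)$ and $\nu\in(0,1]$, independently of $n$.
We consider three rules, none of which increases $C$.
\begin{itemize}
\item[\textbf{(A)}] \emph{Armijo search.} Set $f_{t+1}=f_t+\gamma_tg_t$, where $\gamma_t$ is any step such that
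\[
\varphi_t(\gamma_t)\le\varphi_t(0)-\kappa\gamma_tc_t^2
\qquad\text{and}\qquad
\gamma_t\ge\nu\min(1,\gamma_t^\circ).
\]
Here $\gamma_t^\circ$ is the infimum of the $\gamma\ge0$ at which the right derivative of $\varphi_t$ exceeds $-\kappa c_t^2$.
\item[\textbf{(L)}] \emph{Leafwise search with a safeguard.} As in \citet{friedman01}, shift $f_t$ on each leaf of $g_t$ by $\nu$ times a constant that minimizes the loss on this leaf. Keep this update if $\Delta_t\ge\kappa c_tl_t$, and use (A) otherwise.
\item[\textbf{(E)}] \emph{Exact search with shrinkage $\nu<1$.} Set $f_{t+1}=f_t+\nu\gamma_t^\star g_t$, where $\gamma_t^\star$ minimizes $\varphi_t$. For this rule we put $\kappa=1/2$ in the proofs.
\end{itemize}
The second condition of (A) only excludes needlessly short steps.
It is met, with $\nu=1/2$, by halving the step from $1$ until the first condition holds (the step is $0$ if it never does).
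Rule (A) also covers the exact step, capped at the largest step that passes the Armijo test and then multiplied by $\nu$.
Under (A) and (L),
\begin{equation}\label{eq:armijo}
\kappa\,c_t\,l_t\le\Delta_t .
\end{equation}
This test is not a regularizer by itself: with a differentiable loss, all three rules lead to interpolation (Theorem~\ref{thm:smooth}).
Table~\ref{tab:settings} lists the combinations covered by Section~\ref{sec:cv}.

\begin{table}[ht]
\centering
\begin{tabular}{lll}
\textsc{Weak learners}&\textsc{Input}&\textsc{Line search}\\\hline
(a) Stumps&with a density&(A) or (L)\\
(b) Oblique stumps&with a density&(A) or (L)\\
(c) Regression trees&with a Zipf component&(A)\\
(d) Binary trees&with a Zipf component&(A) or (E)
\end{tabular}
\caption{Summary of settings.}\label{tab:settings}
\end{table}

\subsection{Proximal boosting}

For $\lambda>0$, let $\psi_\lambda(u)=\min_v\{\psi(v)+(u-v)^2/(2\lambda)\}$ be the Moreau envelope of the loss.
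Proximal boosting \citep[Algorithm~2, with constant proximal step $n\lambda$]{fbs18} starts from the same $f_0$, fits $g_t$ to the pseudo-residuals $\psi_\lambda'(Y_i-f_t(X_i))$, and sets $f_{t+1}=f_t+\lambda g_t$.
The envelope satisfies our standing assumptions on the loss, lies below $\psi$, and has a $1/\lambda$-Lipschitz derivative.
Apart from its initial constant, proximal boosting is therefore Algorithm~\ref{alg:sub} for the loss $\psi_\lambda$, under rule (A) with $\kappa=1/2$ and $\nu=\min(1,\lambda)$.

\section{Convergence results}\label{sec:cv}

The first result says that subgradient boosting does not overfit, however long it runs.
It requires nothing of the output beyond integrability.

\begin{theorem}\label{thm:gen}
Assume (K) and consider any setting of Table~\ref{tab:settings}.
With probability tending to $1$ as $n\to\infty$, the sequence $(f_t)_t$ converges uniformly on $\X$ to a function $f_\infty$.
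For every $M>0$,
\[
\sup_{0\le t\le\infty}|R_M(f_t)-C_M(f_t)|\longrightarrow0\quad\text{in probability},
\]
and this supremum is $O_P(n^{-1/7})$ for class (a).
Moreover, $\inf_tC(f_t)\ge R^\star-o_P(1)$.
\end{theorem}

\begin{proof}
Fix $\eta>0$ and take $D$, $\A$ and $b$ from Lemma~\ref{lem:budget}.
On the event of that lemma, $\sum_tl_t<\infty$.
Since $\sup|f_{t+1}-f_t|\le\sqrt n\,l_t$, the sequence converges uniformly.

The points outside $D$ contribute at most $M\eta+o_P(1)$ to $|R_M(f_t)-C_M(f_t)|$, uniformly in $t$.
The contribution of $D$ is bounded by the supremum in Lemma~\ref{lem:gc}, with $B=b\sqrt n$.
As $p<2$, we have $B^p/n\to0$, so the expectation of this supremum is at most $2\varepsilon+o(1)$.
Both $\eta$ and $\varepsilon$ are arbitrary, which proves the convergence.

For class (a), take $\alpha=n^{-1/7}$ in the proof of Lemma~\ref{lem:budget}.
This is allowed because $\sup_{A\in\A}|(P_n-P)(X\in A)|=O_P(n^{-1/2})$.
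Then $P(X\notin D)\le4d\alpha$, and \eqref{eq:variation} and \eqref{eq:floor} give $B=O(n^{4/7})$.
Lemma~\ref{lem:gc} with $p=1$ and $\varepsilon=n^{-1/7}$ yields the rate.

The last claim follows from $C\ge C_M$ and Lemma~\ref{lem:calib}(i).
\end{proof}

For classes (a) and (b), the minimum of $C$ over $\lin\F$ is $0$.
Theorem~\ref{thm:gen} thus shows that the failure of subgradient boosting as an optimizer is typical: it has probability tending to $1$ whenever $R^\star>0$.

To show that the algorithm does not stall too soon, we need two more assumptions.
\begin{itemize}
\item[\textbf{(N)}] Almost surely, the conditional law of $Y$ given $X$ has no atom.
\item[\textbf{(D)}] $\inf_{f\in\lin\F}R(f)=R^\star$.
\end{itemize}
Assumption (N) requires no conditional density, and no bound on one.
Under (K), assumption (D) is automatic for class (b), for class (a) when $d=1$, and for classes (c) and (d) when $J\ge d+2$.
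Indeed, a finite signed measure is determined by its values on half-spaces, or on the products of an orthant with a level of $Z$.
Hence $\lin\F$ is dense in $L^1$, a space on which $R$ is continuous and which contains every function of finite risk.
For class (a) in higher dimension, (D) holds if $R$ is minimized by a sum of integrable univariate functions.

\begin{theorem}\label{thm:main}
Assume (K), (N) and (D), and consider any setting of Table~\ref{tab:settings}.
For every sequence $T_n\to\infty$ and every $\varepsilon>0$, in probability,
\[
\sup_{T_n\le t\le\infty}|C(f_t)-R^\star|\longrightarrow0
\qquad\text{and}\qquad
\sup_{T_n\le t\le\infty}P\big(\dist(f_t(X),Q(X))\ge\varepsilon\big)\longrightarrow0,
\]
where $P$ integrates over a new input $X$.
In particular, $f_\infty$ is consistent.
\end{theorem}

\begin{proof}
Since $C(f_t)$ does not increase, Lemma~\ref{lem:nostall} gives $\sup_{t\ge T_n}C(f_t)\le R^\star+o_P(1)$.
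Theorem~\ref{thm:gen} gives the matching lower bound.
It also gives $\sup_{t\ge T_n}R_M(f_t)\le R^\star+o_P(1)$ for every $M$, and Lemma~\ref{lem:calib}(ii) concludes.
\end{proof}

Theorem~\ref{thm:main} says that every number of iterations that tends to infinity is a valid choice, infinity included.
It also yields a classifier that is consistent without early stopping, once the labels are jittered, a device used for count data by \citet{ms05}.

\begin{corollary}
Let $X\in\R^d$ have a density and let $Y\in\{-1,1\}$.
Add independent uniform variables on $[-1,1]$ to the training labels, and run Algorithm~\ref{alg:sub} forever with the absolute loss, oblique stumps, and rule (A) or (L).
Then the misclassification probability of $\sign f_\infty$ converges in probability to the Bayes error.
\end{corollary}

\begin{proof}
The jittered label satisfies (N).
Its conditional median is unique and has the sign of $2P(Y=1\mid X)-1$.
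Apply Theorem~\ref{thm:main}.
\end{proof}

\begin{remark}
Assumption (N) cannot be dropped.
Take the absolute loss, stumps, $X$ uniform on $[0,1]$, and $Y=\mathbf 1\{0.4\le X\le0.6\}$.
With probability tending to $1$, every half-line that meets the sample contains more zeros than ones.
Then $f_0=0$, and adding a stump that does not vanish on the sample increases $C$.
Every method that does not increase $C$ stays at $f_0$, whatever its pseudo-residuals.
\end{remark}

\begin{remark}
For the absolute loss, one may prefer the subgradient $\sign(0)=0$.
Theorem~\ref{thm:main} remains true for classes (a) and (b) with the halving search, if $f_0$ is one of the outputs, say $Y_j$.
The values of $f_t-f_0$ are then rational, so by (N) almost surely no residual but the $j$-th ever vanishes.
The bound \eqref{eq:floor} follows by isolating the observation with the largest or with the smallest first coordinate, and the rest of the proof holds for any subgradient.
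\end{remark}

\section{Comparison with proximal boosting}\label{sec:prox}

\subsection{Without early stopping}

The results of Section~\ref{sec:cv} are due to the kink, and smoothing it by any amount destroys them.

\begin{theorem}\label{thm:smooth}
Assume that $\psi$ is differentiable and that the restrictions of the weak learners to the sample span $\R^n$.
Under any of the rules (A), (L) and (E), and from any initial constant, $f_t(X_i)\to Y_i$ for all $i$ as $t\to\infty$.
The same holds for proximal boosting, for every loss and every $\lambda>0$.
\end{theorem}

\begin{proof}
The derivative $\psi'$ is continuous, monotone and bounded, hence uniformly continuous.
So the quantity $m_t(\delta)$ of Appendix~\ref{app:path} tends to $0$ with $\delta$, uniformly in $t$.
If $c_t\ge c>0$ held infinitely often, Lemma~\ref{lem:progress} would give $\sum_t\Delta_t=\infty$, which is impossible.
Thus $c_t\to0$, and $s_t\to0$ by \eqref{eq:ls} and the spanning assumption.
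As $\psi'$ is monotone and vanishes only at $0$, the residuals tend to $0$.
For proximal boosting, apply this to $\psi_\lambda$.
\end{proof}

In model \eqref{eq:sine}, with thresholds placed halfway between consecutive observations, proximal boosting therefore converges to the nearest neighbor rule.
Its error at a new input is asymptotically distributed as $\xi$, whereas the error of subgradient boosting tends to $0$.

\subsection{With early stopping}

The comparison is reversed when the signal has fine details and early stopping is allowed.
Consider model \eqref{eq:sine} with a frequency $k=k_n$, the absolute loss and stumps.
Write $[f]$ for $f$ clipped to $[-1,1]$, and set
\[
\operatorname{err}(f)=\int_0^1\big|[f](x)-\sin(2\pi k_nx)\big|\,dx,\qquad\text{so that}\quad\operatorname{err}(0)=\frac2\pi .
\]

\begin{theorem}\label{thm:resolution}
\begin{enumerate}
\item[(i)] If $k_n/\sqrt n\to\infty$, subgradient boosting with rule (A) or (L) satisfies $\inf_{0\le t\le\infty}\operatorname{err}(f_t)\ge2/\pi-o_P(1)$.
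\item[(ii)] If $k_n=o(n)$, choose $u_n$ with $k_n=o(u_n)$ and $u_n=o(n)$. Run proximal boosting with any fixed $\lambda>0$ until the first time $T$ at which $\sum_{t<T}l_t\ge u_n$ or $c_T\le1/n$. Then $\operatorname{err}(f_T)\to0$ in probability.
\end{enumerate}
\end{theorem}

\begin{proof}
The law of the data now depends on $n$.
This does not affect Lemma~\ref{lem:gc}, which is distribution-free, nor Lemma~\ref{lem:budget}, which uses only the law of $X$ and a bound on $P_n|Y|$.
Fix $\eta\in(0,1)$; we can take $D=[\eta/2,1-\eta/2]$.

(i) By Lemma~\ref{lem:budget}, with probability tending to $1$, every $[f_t]$ has total variation at most $b\sqrt n$ on $D$.
The interval $D$ contains at least $(1-\eta)k_n-2$ full periods of the sinusoid.
On each of them, $[f_t]$ differs from a constant by at most its variation over that period, and every constant is at $L^1$ distance at least $2/(\pi k_n)$ from the sinusoid.
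Hence
\[
\operatorname{err}(f_t)\ge\frac2\pi\Big(1-\eta-\frac2{k_n}\Big)-\frac{b\sqrt n}{k_n}\qquad\text{for all }t .
\]

(ii) All risks below refer to the loss $\psi_\lambda$.
The time $T$ is finite because $c_t\to0$.
Let $f^\star$ be a step function that agrees with the sinusoid on the sample and whose jumps have absolute values summing to at most $4k_n$.
Lemma~\ref{lem:excess} applies with $B=O(k_n)$ and gives, with probability tending to $1$,
\[
C(f_T)-C(f^\star)\le\max\Big(\frac{\Lambda}{\log(u_n/B)},\frac{B+u_n}n\Big)\longrightarrow0 .
\]
Besides, $C(f^\star)\to\E\psi_\lambda(\xi)$ in probability.
Since $l_t\le\lambda$, we have $\sum_{t<T}l_t\le u_n+\lambda$.
By \eqref{eq:variation}, $f_T$ coincides on $D$ with an element of $\V(B_n)$, where $B_n=O(u_n)=o(n)$.
Lemma~\ref{lem:gc} with $p=1$, and $\eta$ arbitrarily small, shows that $R_M(f_T)\le\E\psi_\lambda(\xi)+o_P(1)$ for every $M$.
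The function $z\mapsto\E\psi_\lambda(\xi-z)$ is even and strictly convex.
Lemma~\ref{lem:calib}(ii), applied to the fixed law of $(X,\xi)$, shows that $f_T-\sin(2\pi k_n\,\cdot)$ tends to $0$ in measure.
The integrand in $\operatorname{err}$ is bounded, which concludes.
\end{proof}

For $\sqrt n\ll k_n\ll n$, proximal boosting thus recovers the signal, while no iterate of subgradient boosting is asymptotically better than the zero function.
This gives a precise form to the statistical advantage that \citet{fbs18} observed on an oscillating signal.

\section{Conclusion}

In the settings of Table~\ref{tab:settings}, a kink in the loss limits the complexity of the whole boosting path.
The training error then levels off at the Bayes risk, and the limit is consistent without any tuning.
Proximal boosting removes this limit.
It must be stopped early, and in exchange it learns frequencies that subgradient boosting cannot reach.

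Two cases remain open.
For real-valued weak learners, our proofs need the sufficient decrease condition \eqref{eq:armijo}, with $\kappa$ as small as one wishes; we have removed it only for binary ones.
Also, deeper trees on purely numerical inputs can isolate interior observations, so the proof of Lemma~\ref{lem:budget} does not apply to them.
The opening experiment of \citet{fbs18} uses such trees and is therefore not itself covered by our theorems.

\appendix

\section{Analysis of the boosting path}\label{app:path}

\subsection{Setting}

The sample is fixed in this appendix.
Let $\mu$ be the measure defined by $\mu([u,v])=\psi'_+(v)-\psi'_-(u)$; its total mass is at most $2$.
With $r_{t,i}=Y_i-f_t(X_i)$, the curvature within distance $\delta$ of the current predictions is
\[
m_t(\delta)=\frac1n\sum_{i=1}^n\mu\big([r_{t,i}-\delta,\,r_{t,i}+\delta]\big).
\]
Two subgradients of $\psi$ at points of a closed interval differ by at most its $\mu$-mass.
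Hence, if $|h|\le1$ and $0\le u\le\delta$, the right derivative satisfies
\begin{equation}\label{eq:slope}
\frac{d^+}{du}\,C(f_t+uh)\le-\ip{s_t}{h}+m_t(\delta).
\end{equation}

\subsection{Decrease and length}

\begin{lemma}\label{lem:progress}
Under any of the three rules, if $\delta\in(0,1]$ and $m_t(\delta)\le(1-\kappa)c_t^2$, then $\Delta_t\ge\kappa\nu\delta c_t^2$.
\end{lemma}

\begin{proof}
By \eqref{eq:ls} and \eqref{eq:slope}, the right derivative of $\varphi_t$ is at most $-\kappa c_t^2$ on $[0,\delta]$.
For a step of rule (A), this gives $\gamma_t^\circ\ge\delta$, so $\gamma_t\ge\nu\delta$, and the Armijo test concludes.
A step of rule (E), or an accepted step of rule (L), covers a fraction $\nu$ of the way to a minimizer of $C$ over a set that contains $f_t+\delta g_t$.
By convexity, $\Delta_t\ge\nu(\varphi_t(0)-\varphi_t(\delta))\ge\kappa\nu\delta c_t^2$.
\end{proof}

The exact line search does not satisfy \eqref{eq:armijo}: a step can cross a few kinks at once and then travel far along a nearly flat stretch.
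With shrinkage, however, such a step ends inside the flat stretch, and this forces the next step to be productive.

\begin{lemma}\label{lem:exact}
Assume that the weak learners are multiples of functions with values in $\{-1,1\}$.
Under rule (E),
\[
c_{t+1}\,l_t\le\frac{2}{\nu(1-\nu)}\,(\Delta_t+\Delta_{t+1}).
\]
\end{lemma}

\begin{proof}
We may assume that $l=l_t$ and $c_{t+1}$ are positive.
Write $g_t=c_th_t$ and $g_{t+1}=c_{t+1}h_{t+1}$, with $h_t$ and $h_{t+1}$ binary.
Let $\Phi(u)=C(f_t+uh_t)$.
Since $\Phi(u)\ge\Phi(0)-c_tu$, the minimizers of $\Phi$ are nonnegative.
So $f_{t+1}=f_t+lh_t$, and $\Phi$ is convex and nonincreasing on $[0,l/\nu]$.

Put $\theta=(1-\nu)/2$, so that $\theta<1/2$ and $(1+\theta)l<l/\nu$.
Every prediction moves at unit speed along $h_t$.
Therefore
\[
m_{t+1}(\theta l)=\Phi'_+\big((1+\theta)l\big)-\Phi'_-\big((1-\theta)l\big)
\le-\Phi'_-\big((1-\theta)l\big)
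\le\frac{\Phi(0)-\Phi((1-\theta)l)}{(1-\theta)l}\le\frac{2\Delta_t}{l}.
\]
Now apply \eqref{eq:slope} at time $t+1$ with $h=h_{t+1}$ and $\delta=\theta l$.
Together with convexity, it gives
\[
\Delta_{t+1}\ge\nu\big(C(f_{t+1})-C(f_{t+1}+\theta l\,h_{t+1})\big)\ge\nu\theta\,(l\,c_{t+1}-2\Delta_t).
\]
Hence $l\,c_{t+1}\le2\Delta_t+\Delta_{t+1}/(\nu\theta)$, and $2\le1/(\nu\theta)$.
\end{proof}

\subsection{Optimization error}

\begin{lemma}\label{lem:excess}
Consider rule (A) or (L), or rule (E) with class (d) under (K).
Assume that $C(f_0)\le C_0$.
Let $f^\star=f_0+\sum_jh_j$ be a finite sum, with $h_j\in\F$ and $\sum_j\|h_j\|_n\le B$, where $B\ge1$.
Put $e_t=C(f_t)-C(f^\star)$ and $L_t=B+\sum_{u<t}l_u$.
Then, for all $T$,
\[
e_T\le c_TL_T\qquad\text{and}\qquad e_T\log(L_T/B)\le\Lambda,
\]
where $\Lambda$ depends only on $C_0$, $\kappa$, $\nu$ and, for rule (E), on $a$.
\end{lemma}

\begin{proof}
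By convexity, $e_t\le\ip{s_t}{f^\star-f_t}$.
The function $f^\star-f_t$ is a sum of weak learners whose norms add up to at most $L_t$, so \eqref{eq:ls} gives the first inequality.

For the second, assume that $e_T>0$.
Since $e_t$ does not increase, $c_t\ge e_T/L_t$ for all $t\le T$.
Also, $\log(L_T/B)\le\sum_{t<T}l_t/L_t$ and $\sum_t\Delta_t\le C_0$.
Under (A) or (L), inequality \eqref{eq:armijo} gives
\[
e_T\sum_{t<T}\frac{l_t}{L_t}\le\sum_{t<T}c_tl_t\le\frac{C_0}\kappa .
\]
Under (E), every residual moves by exactly $l_t$, so (K) gives $a\,l_t\le C(f_t)+C(f_{t+1})\le2C_0$.
Thus $L_{t+1}\le(1+2C_0/a)L_t$, and by Lemma~\ref{lem:exact},
\[
e_T\sum_{t<T}\frac{l_t}{L_t}\le\Big(1+\frac{2C_0}a\Big)\sum_{t<T}c_{t+1}l_t\le\Big(1+\frac{2C_0}a\Big)\frac{4C_0}{\nu(1-\nu)} .\qedhere
\]
\end{proof}

\section{Statistical analysis}

\subsection{Complexity of the whole path}

Given a class $\A$ of subsets of $\X$, let $\V(B)$ be the uniform closure of the finite sums $\sum_jw_j\mathbf 1_{A_j}$ with $A_j\in\A$ and $\sum_j|w_j|\le B$.

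\begin{lemma}\label{lem:budget}
Assume (K), consider any setting of Table~\ref{tab:settings}, and let $\eta>0$.
There are a set $D\subset\X$ with $P(X\notin D)\le\eta$, a Vapnik--Chervonenkis (VC) class $\A$ containing $\X$, and $b<\infty$, such that:
\begin{enumerate}
\item[(i)] each weak learner coincides on $D$ with a linear combination of at most $J$ indicators of sets of $\A$;
\item[(ii)] with probability tending to $1$, $\sum_tl_t<\infty$ and every $f_t$, $0\le t\le\infty$, coincides on $D$ with an element of $\V(b\sqrt n)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $C_0=\E|Y|+1$.
We work on the event $P_n|Y|\le C_0$, whose probability tends to $1$.
On this event,
\begin{equation}\label{eq:init}
\sum_t\Delta_t\le C(f_0)\le C(0)\le C_0,\qquad |f_0|\le P_n|Y|+C(f_0)/a\le2C_0/a .
\end{equation}

\emph{Classes (a) and (b).}
Let $\A$ consist of $\X$ and of the open or closed half-spaces that the stumps may use, so that (i) holds.
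Set
\[
\depth(x)=\inf\{P(X\in A):A\in\A,\ x\in A\}.
\]
Let $x$ be interior to the convex hull of the support of $X$.
Every half-space whose boundary passes through $x$ has positive probability.
This probability is continuous in the unit normal, because hyperplanes are null sets.
By compactness of the sphere, $\depth(x)>0$.
The boundary of a convex set is Lebesgue-null, so $\depth(X)>0$ almost surely.

Choose $\alpha>0$ such that $D=\{\depth\ge2\alpha\}$ has probability at least $1-\eta$.
By the uniform law of large numbers for VC classes, with probability tending to $1$, every $A\in\A$ that meets $D$ satisfies $P_n(X\in A)\ge\alpha$.
The value of a stump $h$ on a leaf that meets $D$ is then at most $\|h\|_n/\sqrt\alpha$ in absolute value.
Consequently, for any loss,
\begin{equation}\label{eq:variation}
f_t\text{ coincides on }D\text{ with an element of }\V\Big(|f_0|+\frac2{\sqrt\alpha}\sum_{u<t}l_u\Big).
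\end{equation}

Almost surely, the indicator $h$ of some axis-parallel half-space isolates the observation with the largest first coordinate.
Then $\|h\|_n=n^{-1/2}$, and $|\ip{s_t}{h}|\ge a/n$ for all $t$ by (K).
By \eqref{eq:ls}, \eqref{eq:armijo} and \eqref{eq:init},
\begin{equation}\label{eq:floor}
c_t\ge\frac a{\sqrt n}\quad\text{for all }t,\qquad\text{hence}\qquad\sum_{t\ge0}l_t\le\frac{C_0\sqrt n}{\kappa a}.
\end{equation}
With \eqref{eq:variation}, this proves (ii).

\emph{Classes (c) and (d).}
Take $D=\{Z\le j_0\}$ with $j_0$ large.
Let $\A$ consist of $\X$ and of the products of a box of $\R^d$ with a subset of $\{1,\dots,j_0\}$.
This is a VC class, and (i) holds.
Let $N$ be the number of levels of $Z$ that appear exactly once in the sample.
Under the Zipf assumption, $N/n^{1/\beta}$ converges in probability to a positive constant \citep{karlin67,ghp07}.
Since $\beta\le2$, there is $c>0$ such that $N\ge c\sqrt n$ with probability tending to $1$.

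For class (c), the pseudo-residuals have a common sign on a set $S$ of at least $N/2$ of these levels.
Taking $h=\mathbf 1\{Z\in S\}$ in \eqref{eq:ls} gives $c_t^2\ge a^2N/(2n)$.
The Armijo test then yields $\sum_t\gamma_t\le2C_0n/(\kappa a^2N)=O(\sqrt n)$.
As $|g_t|\le1$, we have $l_t\le\gamma_t$, and the $t$-th increment coincides on $D$ with an element of $\V(J\gamma_t)$.

For class (d), let $h$ be a binary function of $Z$ that has, on each observed level, the sign of the sum of the pseudo-residuals of this level.
Then $c_t\ge\ip{s_t}{h}\ge aN/n$ for all $t$.
Inequality \eqref{eq:armijo} under rule (A), and Lemma~\ref{lem:exact} under rule (E), give $\sum_tl_t=O(n/N)=O(\sqrt n)$.
The $t$-th increment coincides on $D$ with an element of $\V(Jl_t)$.
\end{proof}

The usual Rademacher bound over $\V(B)$ is of order $B/\sqrt n$, which does not tend to $0$ when $B=b\sqrt n$.
The entropy of convex hulls gives the gain that we need.

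\begin{lemma}\label{lem:gc}
For every VC class $\A$ there are $p<2$ and $K<\infty$ such that, for every law $P$, every measurable set $D$, and all $B,M,\varepsilon>0$,
\[
\E\sup_{f\in\V(B)}\Big|(P_n-P)\big[\mathbf 1_D(X)\min(\psi(Y-f(X)),M)\big]\Big|
\le2\varepsilon+2M\sqrt{\frac{2+2K(B/\varepsilon)^p}{n}} .
\]
For axis-parallel half-spaces, one can take $p=1$.
\end{lemma}

\begin{proof}
There are $K_0$ and $v$ such that, for every probability measure $\rho$ and every $\varepsilon\in(0,1)$, the class $\{0\}\cup\{\pm\mathbf 1_A:A\in\A\}$ is covered by at most $K_0\varepsilon^{-v}$ balls of radius $\varepsilon$ in $L^2(\rho)$ \citep[Theorem~2.6.4]{vw96}.
For axis-parallel half-spaces, a grid of marginal quantiles gives $v=2$.
Under such a bound, the logarithm of the covering number of the closed convex hull is at most $K\varepsilon^{-p}$, where $p=2v/(v+2)$ and $K$ depends only on $K_0$ and $v$ \citep[Theorem~2.6.9]{vw96}.

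Hence $\V(B)$ has an $\varepsilon$-net in $L^2(P_n)$ whose cardinality $N_\varepsilon$ satisfies $\log N_\varepsilon\le K(B/\varepsilon)^p$.
The function in brackets takes its values in $[0,M]$ and is $1$-Lipschitz in $f(X)$.
Symmetrization and the maximal inequality for finitely many Rademacher sums bound the expectation by $2\big(\varepsilon+M\sqrt{2\log(2N_\varepsilon)/n}\big)$.
\end{proof}

\subsection{The stall does not come too soon}

\begin{lemma}\label{lem:nostall}
Under the assumptions of Theorem~\ref{thm:main}, for every $\varepsilon>0$ there is an integer $T$, independent of $n$, such that $C(f_T)\le R^\star+3\varepsilon$ with probability tending to $1$.
\end{lemma}

\begin{proof}
By (D), choose $f^\star\in\lin\F$ with $R(f^\star)\le R^\star+\varepsilon$.
With probability tending to $1$, \eqref{eq:init} holds and $C(f^\star)\le R^\star+2\varepsilon$.
Weak learners are bounded and include the constants, so Lemma~\ref{lem:excess} then applies with a deterministic $B$.
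Set $c=\varepsilon e^{-\Lambda/\varepsilon}/B$.
The two inequalities of that lemma show that
\begin{equation}\label{eq:level}
e_t\ge\varepsilon\quad\Longrightarrow\quad c_t\ge c .
\end{equation}

Let $\omega(\delta)=\E\big[\sup_zP(|Y-z|\le\delta\mid X)\big]$.
By (N), the conditional distribution function of $Y$ is almost surely uniformly continuous.
Dominated convergence gives $\omega(\delta)\to0$ as $\delta\to0$.
Choose $\delta\in(0,1]$, $\eta>0$ and an integer $T$ such that
\[
2\big(\omega(\delta)+2\eta\big)\le(1-\kappa)c^2,\qquad T>\frac{C_0}{\kappa\nu\delta c^2}.
\]

Take $D$ and $\A$ from Lemma~\ref{lem:budget}, and let $\mathcal G$ be the set of linear combinations of $JT+1$ indicators of sets of $\A$.
The sets $\{(x,y):x\in D,\ |y-f(x)|\le\delta\}$, for $f\in\mathcal G$, form a VC class.
Indeed, on $q$ points the indicators produce a number of patterns polynomial in $q$, and for each pattern $2q$ hyperplanes cut the space $\R^{JT+1}$ of coefficients into polynomially many faces.
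Each of these sets has probability at most $\omega(\delta)$.
For $t<T$ and $u\in\R$, the function $f_t+u$ coincides on $D$ with an element of $\mathcal G$.
So, with probability tending to $1$, for all $t<T$,
\[
m_t(\delta)=\int P_n\big(|Y-f_t(X)-u|\le\delta\big)\,\mu(du)\le2\big(\omega(\delta)+2\eta\big)\le(1-\kappa)c^2 .
\]

Suppose that $e_T\ge\varepsilon$ on this event.
Then $e_t\ge\varepsilon$ for all $t<T$, and \eqref{eq:level} and Lemma~\ref{lem:progress} give $\Delta_t\ge\kappa\nu\delta c^2$ for all $t<T$.
This contradicts $\sum_t\Delta_t\le C_0$.
Hence $e_T<\varepsilon$.
\end{proof}

\subsection{From truncated risks to the target}

\begin{lemma}\label{lem:calib}
For every loss satisfying the standing assumptions:
\begin{enumerate}
\item[(i)] $\inf_fR_M(f)\to R^\star$ as $M\to\infty$;
\item[(ii)] for all $\varepsilon,\eta>0$ there are $M,\theta>0$ such that $R_M(f)\le R^\star+\theta$ implies $P(\dist(f(X),Q(X))\ge\varepsilon)\le\eta$.
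\end{enumerate}
\end{lemma}

\begin{proof}
Extend $z\mapsto\E[\min(\psi(Y-z),M)\mid X=x]$ by the value $M$ at $\pm\infty$.
It is then continuous on the compact space $[-\infty,\infty]$.
Let $u_M(x)$ be its minimum, and $v_M(x)$ its minimum over the compact set $\{z:\dist(z,Q(x))\ge\varepsilon\}$.
When continuous functions on a compact set increase pointwise, their minima increase to the minimum of the limit, which is attained.
Thus $u_M\uparrow u$ and $v_M\uparrow v$, where $\E u(X)=R^\star$ and $v(X)>u(X)$ almost surely.
Claim (i) follows from $\E u_M(X)\le\inf_fR_M(f)\le R^\star$ and monotone convergence.

For (ii), choose $\sigma>0$ such that $P(v(X)-u(X)\le2\sigma)\le\eta/4$, and set $\theta=\sigma\eta/4$.
Then choose $M$ such that $P(v_M(X)-u_M(X)\le\sigma)\le\eta/2$ and $\E u_M(X)\ge R^\star-\theta$.
If $R_M(f)\le R^\star+\theta$, then
\[
\sigma\,P\big(\dist(f(X),Q(X))\ge\varepsilon,\ v_M(X)-u_M(X)>\sigma\big)\le R_M(f)-\E u_M(X)\le\sigma\eta/2,
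\]
which gives the claim.
\end{proof}

\end{document}
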